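\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\allowdisplaybreaks[1]
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert_2}

\begin{document}
\title{The Communication Cost of Optimal Resilience in Distributed Estimation with Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much a network must communicate to withstand as many measurement attacks as a centralized estimator. Cooperating agents hold $P$ noisy linear measurement streams of a parameter in $\R^M$. Each agent knows only its own measurement model, and up to $s$ streams, with $s$ known, are falsified. We present \textbf{CORE}, the Committee and Run-off Estimator, a randomized estimator that succeeds for every $2s$-sparse observable model, which is the centralized limit. For each estimate, it sends $\widetilde{O}(M^4\log P)$ single-stream messages over each link of a spanning tree, however large $s$ is. One agent performs a computation that is exponential in $M$. For noise bounded by $\eta$, the best centralized worst-case error is of order $\kappa\eta$, where $\kappa$ is the condition number of sparse observability. The error of \textbf{CORE} is at most $12M^2\kappa^2\eta$ with high probability. We prove that this squaring is unavoidable in the worst case: for $s\ge M\ge 6$ and large $\kappa$, guaranteeing error below $\kappa^2\eta/(8M^2)$ requires $\Omega(\min\{s/M,2^{M/2}\})$ bits, even between two agents. With i.i.d. noise and links that are connected on average, \textbf{CORE} is strongly consistent at rate $\sqrt{\log\log t/t}$.
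\end{abstract}

\section{Introduction}
Large sensing systems, such as pollution monitors spread over a city or fleets of vehicles that share traffic data, mix many kinds of devices. Each device observes a different function of the quantity of interest, and often only that device knows which function. Any of its sensors may be spoofed. The devices should still agree on a correct estimate, and they should do so without sending all of their data to one place.

When the data are in one place, the limit of resilience is known. A parameter can be recovered despite attacks on any $s$ streams exactly when the model is $2s$-sparse observable, meaning that it stays observable after any $2s$ streams are deleted~\cite{Fawzi,Shoukry}. Chen, Kar, and Moura~\cite{CKM} showed that their distributed estimator \textbf{SAGE} attains this limit when the distinct measurement vectors are orthogonal. For other models, a large gap remains. With $P$ streams in dimension $M$, their bound on the number of tolerable attacks never exceeds $P/M$, whereas vectors in general position allow a centralized estimator to tolerate $\lfloor (P-M)/2\rfloor$.

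One can close the gap by forwarding every stream to a single agent. This paper considers whether it can be closed with traffic that does not grow with the number of attacks, and what this costs in accuracy. We show that no resilience needs to be lost, but that the worst-case amplification of noise is squared.

\subsection{Literature Review}
Estimators with bounded innovations have been developed further for field estimation~\cite{Field}, for filtering~\cite{He}, and for server-based estimation~\cite{Roy}. Their guarantees require more than sparse observability, except for specially structured models. The distributed median observer of~\cite{Lee} requires a basis that is compatible with all of the local models. References~\cite{An,MaoTabuada} do work under sparse observability. The first searches through possible attack sets, and the second tracks a compressed measurement vector whose dimension grows with $s$. Neither gives a communication bound that is polynomial in $M$ and independent of $s$. The centralized reconstruction problem is NP-hard in general~\cite{MaoNP}. Byzantine agents, who may also falsify messages, are treated in~\cite{Mitra,Su} under conditions on the network. Like~\cite{CKM}, we consider attacks on measurements only.

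The communication needed to solve uncorrupted linear systems is studied in~\cite{VWW}. For distributed classification with corrupted examples, the known protocols and lower bounds grow with the number of corruptions~\cite{KLMY,FMM}. Code sparsification~\cite{KPS,BG} approximates the number of violated linear equations by a weighted count over a few equations. This does not suffice at the centralized limit, where the true parameter may violate $s$ equations and a false one only $s+1$. It also does not address noise.

The closest earlier method comes from a different problem. Reference~\cite{RSW} finds an exact minimum cut by sparsifying a graph, listing its nearly minimum cuts, and then evaluating those exactly. A single pass over the graph is not enough for this~\cite{Zelke}. \textbf{CORE} follows the same plan. It also uses barycentric spanners~\cite{AK}, the repeated removal of small certificates~\cite{NI,AHY}, least quantile regression and its computation from Chebyshev fits~\cite{Rousseeuw,Stromberg}, a greedy rule for weighted clustering~\cite{Plesnik}, and randomized distributed selection~\cite{KLW}.

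\subsection{Summary of Contributions}
We assume that the agents follow the protocol, know $s$ and $P$, and communicate along a spanning tree. Let $\kappa$ be the condition number of $2s$-sparse observability (Definition~\ref{def:kappa}). For noise bounded by $\eta$, the optimal centralized worst-case error lies between $\kappa\eta$ and $2\kappa\eta$.

First, \textbf{CORE} attains the centralized limit of resilience for every heterogeneous linear model. Each message describes at most one stream, and the number of messages per link is polynomial in $M$, logarithmic in $P$, and independent of $s$. With high probability, the error is at most $12M^2\kappa^2\eta$, so noiseless data are decoded exactly. The main step shows that a small random committee of streams narrows the parameter down to $M+1$ nominees, without knowledge of the noise level. This step takes time exponential in $M$ at one agent. When links fail at random and the noise is i.i.d., repeating \textbf{CORE} gives almost sure convergence at rate $\sqrt{\log\log t/t}$. The rates proved in~\cite{CKM} have exponents below $1/4$.

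Second, the exponent $2$ is optimal. For $s\ge M\ge6$ and large $\kappa$, any protocol that guarantees error below $\kappa^2\eta/(8M^2)$ on all models with condition number at most $\kappa$ must exchange $\Omega(\min\{s/M,2^{M/2}\})$ bits. The bound allows unlimited computation and interaction. A variant of \textbf{CORE} has error $4M\kappa\eta$ using $O(sM\log M)$ messages per link. Hence, for $M\le s\le 2^{M/2}$ and up to factors polynomial in $M$ and $\log P$, the worst-case tradeoff is a single step: the error is of order $\kappa^2\eta$ until the communication reaches order $s$, and of order $\kappa\eta$ afterwards.

Third, interaction is necessary. Even without noise, a one-way summary that preserves optimal resilience needs $\Omega(\min\{s,2^{M/2}\})$ bits.

Section~\ref{sec:background} sets up the model. Section~\ref{sec:algorithm} describes \textbf{CORE} and states the theorems. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes.

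\section{Background}\label{sec:background}
\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and $\lVert\cdot\rVert_\infty$ for the maximum norm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise, and $\widetilde O(\cdot)$ also hides a factor $\log(2M)$. Almost surely is abbreviated a.s.

\subsection{Measurement and Communication Model}
We use the model of~\cite{CKM}. A set $\cP=\{1,\dots,P\}$ of scalar streams is divided among $N$ agents. At time $t=0,1,\dots$, stream $p$ reads
\begin{equation}\label{eq:stream}
y_p(t)=h_p^\intercal\theta^*+w_p(t)+a_p(t),
\end{equation}
where $\theta^*\in\R^M$ is unknown, $w_p(t)$ is noise, and $a_p(t)$ is the attack.

\begin{assumption}\label{ass:rows}
Each $h_p$ has unit norm and is initially known only to the agent that holds stream $p$. All agents know $M$, $P$, and the attack budget $s$.
\end{assumption}

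\begin{assumption}\label{ass:noise}
For each $p$, the sequence $w_p(t)$ is i.i.d. with mean zero and variance at most $\sigma^2$.
\end{assumption}

\begin{assumption}\label{ass:links}
The undirected communication graphs are i.i.d. over time and connected on average, that is, the links that are active with positive probability form a connected graph. A rooted spanning tree of this graph is fixed in advance.
\end{assumption}

We first study a \emph{snapshot}, which has one value per stream:
\begin{equation}\label{eq:snapshot}
y_p=h_p^\intercal\theta^*+w_p+a_p,\qquad |w_p|\le\eta .
\end{equation}
Running averages of~\eqref{eq:stream} form a snapshot. The \emph{record} of stream $p$ is $(p,h_p,y_p)$.

\begin{definition}[Sweep]
In a sweep, each agent hears from its children and then sends one message to its parent. The root then sends one message, which is relayed to all agents. A message contains at most one record and $O(\log (2P))$ further bits.
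\end{definition}

A message thus has about as many numbers as one of \textbf{SAGE}. If records can be written in $B$ bits, a sweep uses $O(B+\log(2P))$ bits per link. A message for an inactive link waits until that link is active.

\subsection{Attack Model}
Let $\cA$ be the set of streams on which the attack is ever nonzero.

\begin{assumption}\label{ass:attack}
We have $|\cA|\le s$. The attacked streams and the attack values may depend on $\theta^*$, on all of the $h_p$, on the noise, and on all past messages. They do not depend on coins that the agents have not yet tossed. All agents follow the protocol.
\end{assumption}

\begin{definition}[Condition Number]\label{def:kappa}
For $\cT\subseteq\cP$ and an integer $r\ge0$, let $\kappa_r(\cT)$ be the supremum of $\norm{x}$ over all $x\in\R^M$ that satisfy $|h_p^\intercal x|\le1$ for all but at most $r$ streams $p\in\cT$. We write $\kappa=\kappa_{2s}(\cP)$.
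\end{definition}

We have $\kappa_r(\cT)\ge1$, and $\kappa_r(\cT)$ is finite exactly when $\cT$ is $r$-sparse observable. In that case, scaling gives, for every $\tau\ge0$,
\begin{multline}\label{eq:modulus}
|h_p^\intercal x|\le\tau\text{ for all but at most $r$ streams of }\cT\\
\Longrightarrow\quad\norm{x}\le\kappa_r(\cT)\,\tau .
\end{multline}
Let $Q_{\cT,r}(\theta)$ be the least $\tau\ge0$ such that $|y_p-h_p^\intercal\theta|\le\tau$ for all but at most $r$ streams of $\cT$. If $\kappa<\infty$, then applying~\eqref{eq:modulus} to $\theta-\theta^*$ gives
\begin{equation}\label{eq:certificate}
\norm{\theta-\theta^*}\le\kappa\left(Q_{\cP,s}(\theta)+\eta\right)\quad\text{for all }\theta .
\end{equation}

Since $Q_{\cP,s}(\theta^*)\le\eta$, a centralized estimator that minimizes $Q_{\cP,s}$ has error at most $2\kappa\eta$. No estimator has worst-case error below $\kappa\eta$. To see this, take $x$ with $\norm{x}=\kappa\eta$ and $|h_p^\intercal x|\le\eta$ outside two disjoint sets of at most $s$ streams each. Let $y_p$ equal $h_p^\intercal x$ on the first set, $-h_p^\intercal x$ on the second, and $0$ elsewhere. Both $\theta^*=x$ and $\theta^*=-x$ explain this snapshot.

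\section{\textbf{CORE}: Committee and Run-off Estimator}\label{sec:algorithm}
\subsection{Algorithm Description}
Fix a failure probability $\delta\in(0,1/2]$. Let $\varepsilon=1/(4M+7)$, and let $\mu$ be the least multiple of $4M+7$ with
\begin{equation}\label{eq:mu}
\varepsilon^2\mu\ge3\left[(M+1)\ln(2P+1)+\ln(3/\delta)\right].
\end{equation}
Define a sampling rate $q$ and integers $k$ and $d$ by
\begin{equation}\label{eq:parameters}
(q,k,d)=\begin{cases}
(1,\ s,\ 2s),& s\le\mu,\\
\left(\frac{\mu}{s},\ (1+\varepsilon)\mu,\ 2(1-\varepsilon)\mu\right),& s>\mu .
\end{cases}
\end{equation}
In both cases, $k=O(M^3\log(P/\delta))$, $k\le d\le2k$, and
\begin{equation}\label{eq:gap}
k+(M+1)(2k-d)\le d .
\end{equation}
The aim is to find a committee that has at most $k$ attacked streams and is $d$-sparse observable. On a snapshot, \textbf{CORE} has three steps.

\underline{Committee}: Each stream joins a sample $\cS$ independently with probability $q$. A \emph{spanner} of a pool of streams is a subset of at most $M$ streams such that every vector $h_p$ in the pool is a linear combination of the subset's vectors with coefficients in $[-2,2]$. Starting with the pool $\cS$, the agents find a spanner and remove it from the pool. They do this $2k+1$ times, or until the pool is empty. The committee $\cT$ is the union of these spanners, and the root stores its records.

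\underline{Nomination}: The root solves every nonsingular system of $M+1$ equations in $(\theta,\gamma)$ chosen from
\begin{equation}\label{eq:vertices}
y_p-h_p^\intercal\theta=\gamma,\quad y_p-h_p^\intercal\theta=-\gamma,\qquad p\in\cT .
\end{equation}
Let $\cV$ be the set of resulting vectors $\theta$, listed in nondecreasing order of $Q(\theta):=Q_{\cT,k}(\theta)$. For $c\ge0$, form a list $\cL_c$ by scanning $\cV$ in this order and keeping $\theta$ if
\begin{equation}\label{eq:keep}
\norm{\theta-\theta'}>c\,Q(\theta)\quad\text{for every $\theta'$ kept earlier.}
\end{equation}
Consider the values $c=0$ and $c=\norm{\theta-\theta'}/Q(\theta)$, for $\theta,\theta'\in\cV$ with $Q(\theta)>0$. The root takes the smallest of these for which $|\cL_c|\le M+1$. The members of this list are the \emph{nominees}. The first nominee, $\theta_1$, minimizes $Q$ over $\cV$. The root announces each nominee by sending the $M+1$ records and signs that define it.

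\underline{Run-off}: For each nominee $\theta$, the agents compute $Q_{\cP,s}(\theta)$, which is the $(s+1)$st largest absolute residual in the whole network. The output $\widehat\theta$ is a nominee for which this value is smallest.

Lemmas~\ref{lem:spanner} and~\ref{lem:select} give the sweeps that find a spanner and an order statistic. If a step fails, the output is $0$. The agents do not need to know $\eta$ or $\kappa$.

On the streams~\eqref{eq:stream}, the agents run consecutive epochs $i=1,2,\dots$. In the first sweep of an epoch, the root tells every agent to freeze a copy of its running averages. The second sweep confirms that all have done so. The agents then apply the three steps to the frozen values, with fresh coins and $\delta=(i+1)^{-2}$. The estimate $x_n(t)$ of agent $n$ is the latest output that it has obtained.

\subsection{Main Results: Optimal Resilience and Its Price}

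\begin{theorem}[Resilience of \textbf{CORE}]\label{thm:main}
Consider a snapshot under Assumptions~\ref{ass:rows} and~\ref{ass:attack}, and let $\cP$ be $2s$-sparse observable.
\begin{enumerate}
\item \textbf{CORE} uses $O(M^4\log(2M)\log(P/\delta))$ sweeps. On an event of probability at least $1-\delta$, all agents obtain an estimate with
\begin{equation}\label{eq:main}
\norm{\widehat\theta-\theta^*}\le12M^2\kappa^2\eta .
\end{equation}
\item If $\kappa'=\kappa_{\lceil2s(1+1/M)\rceil}(\cP)$ is finite, then, on the same event, $\norm{\theta_1-\theta^*}\le4M\kappa'\eta$.
\item Suppose that the agents use $(q,k,d)=(1,s,2s)$ regardless of $s$ and only announce $\theta_1$. Then they use $O((s+1)M\log(2M))$ sweeps, and $\norm{\theta_1-\theta^*}\le4M\kappa\eta$ always.
\end{enumerate}
\end{theorem}

In part 1, the observability assumption is the one that a centralized estimator needs, and the number of sweeps does not depend on $s$ or on the tree. The nomination step takes $(2M\log(2P/\delta))^{O(M)}$ arithmetic operations at the root. Every other agent stores $O(M)$ records besides its own.

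\begin{theorem}[Strong Consistency of \textbf{CORE}]\label{thm:consistency}
Under Assumptions~\ref{ass:rows}--\ref{ass:attack}, if $\cP$ is $2s$-sparse observable, then, for every agent $n$,
\begin{equation}
\limsup_{t\to\infty}\sqrt{\frac{t}{2\ln\ln t}}\,\norm{x_n(t)-\theta^*}\le12M^2\kappa^2\sigma\quad\text{a.s.}
\end{equation}
\end{theorem}

The bound~\eqref{eq:main} has $\kappa^2$ where the centralized bound has $\kappa$. The next theorem shows that every protocol with little communication has this defect. A \emph{two-agent protocol} is any procedure for two agents who know their own records and the problem parameters. They may share random coins, compute without limit, and exchange arbitrary bit strings. The cost is the worst-case number of bits exchanged.

\begin{theorem}[Squaring Is Unavoidable]\label{thm:lower}
Let $s\ge M\ge6$ and $\bar\kappa\ge2M^{3/2}$. There is $P=O(Ms)$ such that each of the following guarantees costs
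\begin{equation}\label{eq:lower}
\Omega\left(\min\left\{s/M,\ 2^{M/2}\right\}\right)\text{ bits},
\end{equation}
if a two-agent protocol must meet it with probability at least $2/3$ for every $\theta^*$, every model with $P$ unit-norm rows and $\kappa\le\bar\kappa$, and every attack on at most $s$ streams.
\begin{enumerate}
\item On snapshots with a given noise bound $\eta>0$, the error is below $\bar\kappa^2\eta/(8M^2)$.
\item After $t$ samples of~\eqref{eq:stream} with independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$, the error is below $\bar\kappa^2\sigma/(80M^2\sqrt{Pt})$.
\end{enumerate}
\end{theorem}

Part 1 matches~\eqref{eq:main} up to a factor $96M^4$. The records in the proof can be written in $O(M+\log P)$ bits, so \textbf{CORE} uses a number of bits polynomial in $M$ and $\log P$ on the same instances. Part 2 is weaker by a factor of order $\sqrt P$. It still exceeds the centralized error, which is at most $2\bar\kappa\sigma\sqrt{2\ln(6P)/t}$ with probability $2/3$, by a factor that is unbounded as $\bar\kappa\to\infty$.

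Theorem~\ref{thm:lower} concerns the worst model with a given condition number. By part 2 of Theorem~\ref{thm:main}, squaring can be avoided for models that stay well conditioned after slightly more than $2s$ deletions.

The last theorem shows that some feedback, such as the run-off, is necessary.

\begin{theorem}[Interaction Is Necessary]\label{thm:oneway}
Let $M\ge3$ and $s\ge1$. Consider a two-agent protocol in which the first agent sends a single message to the second. Suppose that the second agent recovers $\theta^*$ with probability at least $2/3$ from every noiseless, $2s$-sparse observable snapshot with at most $s$ attacks. Then the protocol costs $\Omega(\min\{s,2^{M/2}\})$ bits.
\end{theorem}

\section{Convergence Analysis: Proofs of Theorems~\ref{thm:main} and~\ref{thm:consistency}}\label{sec:upper}
We first show that the committee nearly preserves the ratio between redundancy and attacks. We then show that the small loss leaves at most $M+1$ explanations of the data. Standard results used in the proofs are stated in the Appendix.

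\subsection{The Committee}

\begin{lemma}\label{lem:sample}
With probability at least $1-2\delta/3$,
\begin{equation}\label{eq:sample}
|\cA\cap\cS|\le k,\qquad\kappa_d(\cS)\le\kappa,\qquad\kappa_{2k}(\cS)\le\kappa' .
\end{equation}
\end{lemma}

\begin{IEEEproof}
If $s\le\mu$, then $\cS=\cP$ and the claims are immediate. Let $s>\mu$. The count $|\cA\cap\cS|$ has mean at most $\mu$. By Lemma~\ref{lem:standard} and~\eqref{eq:mu}, it exceeds $k$ with probability at most $e^{-\varepsilon^2\mu/3}\le\delta/3$.

For $x\in\R^M$, let $R(x)=\{p:|h_p^\intercal x|>1\}$. This set is determined by which of the $2P$ points $\pm h_p$ lie in the halfspace $\{h:h^\intercal x>1\}$. By Lemma~\ref{lem:standard}, there are at most $(2P+1)^{M+1}$ such sets. Each one with $|R(x)|>2s$ has expected sample size above $2\mu$, so it satisfies
\begin{equation}\label{eq:range}
|R(x)\cap\cS|>(1-\varepsilon)\,q\,|R(x)|
\end{equation}
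except with probability at most $e^{-\varepsilon^2\mu}$. By~\eqref{eq:mu} and a union bound, all of them satisfy~\eqref{eq:range} except with probability at most $\delta/3$.

Suppose that they do. If $\norm{x}>\kappa$, then $|R(x)|>2s$, and so $|R(x)\cap\cS|>2(1-\varepsilon)\mu=d$. This gives $\kappa_d(\cS)\le\kappa$. If $\norm{x}>\kappa'$, then $|R(x)|>2s(1+1/M)$, and so
\[
|R(x)\cap\cS|>2(1-\varepsilon)(1+1/M)\mu\ge2k,
\]
where we used $\varepsilon\le1/(2M+1)$. This gives $\kappa_{2k}(\cS)\le\kappa'$.
\end{IEEEproof}

The sample may still be very large, since $P/s$ is unrestricted. The spanners reduce it to at most $M(2k+1)$ streams. We find them with the exchange method of~\cite{AK}.

\begin{lemma}\label{lem:spanner}
A spanner can be found in $O(M\log(2M))$ sweeps. The committee satisfies $\kappa_r(\cT)\le2M\kappa_r(\cS)$ for every $r\le2k$.
\end{lemma}

\begin{IEEEproof}
One sweep finds and announces a pool record that maximizes a score known to all agents: each agent forwards the best record in its subtree.

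First, repeatedly choose the pool vector farthest from the span of those already chosen, until the largest distance is zero. This gives a basis of the span of the pool, with $m\le M$ vectors and successive distances $\rho_1,\dots,\rho_m$. Its $m$-dimensional volume is $\prod_i\rho_i$. In the associated orthonormal frame, the $i$th coordinate of every pool vector is at most $\rho_i$ in magnitude. Dividing the $i$th coordinate by $\rho_i$ and applying Hadamard's inequality shows that any $m$ pool vectors have volume at most $m^{m/2}\prod_i\rho_i$.

Next, while some pool vector has a coefficient of magnitude above $2$ in the current basis, exchange it for the corresponding basis vector. Each exchange takes one sweep and more than doubles the volume. There are therefore at most $(M/2)\log_2M$ exchanges, and the final basis is a spanner.

For the second claim, we may assume $\cT\ne\cS$, so that $2k+1$ disjoint spanners were formed. Let $|h_p^\intercal x|\le1$ on $\cT$ with at most $r\le2k$ exceptions. One of the spanners contains no exception. Every $p\in\cS\setminus\cT$ was in the pool when that spanner was formed, so $|h_p^\intercal x|\le2M$. Thus $|h_p^\intercal x|\le2M$ on $\cS$ with at most $r$ exceptions, and $\norm{x}\le2M\kappa_r(\cS)$.
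\end{IEEEproof}

\subsection{The Nominees}
When $d<2k$, the committee alone may not determine $\theta^*$. The next lemma bounds the ambiguity. It holds for arbitrary values $y_p$ and treats all noise levels at once.

\begin{lemma}\label{lem:list}
Let $\kappa_\cT=\kappa_d(\cT)$ be finite, and let $c_0=(M+2)\kappa_\cT$. Then $|\cL_{c_0}|\le M+1$.
\end{lemma}

\begin{IEEEproof}
Suppose that $\phi_1,\dots,\phi_{M+2}$ are the first $M+2$ points kept, in order. Write $Q_i=Q(\phi_i)$ and $\overline Q=Q_{M+2}=\max_iQ_i$. Define
\[
E_i=\{p\in\cT:|y_p-h_p^\intercal\phi_i|>Q_i\},
\]
so that $|E_i|\le k$.

We first show that these sets are nearly disjoint. Let $i<j$. On $\cT\setminus(E_i\cup E_j)$, we have $|h_p^\intercal(\phi_i-\phi_j)|\le2Q_j$. If $|E_i\cup E_j|\le d$, then~\eqref{eq:modulus} gives $\norm{\phi_i-\phi_j}\le2\kappa_\cT Q_j\le c_0Q_j$, contrary to~\eqref{eq:keep}. Hence $|E_i\cup E_j|>d$, and
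\begin{equation}\label{eq:overlap}
|E_i\cap E_j|\le2k-d\quad\text{for all }i\ne j .
\end{equation}

Any $M+2$ points in $\R^M$ are affinely dependent. Solving a dependence for the point whose coefficient is largest in magnitude gives an index $j$ with
\[
\phi_j=\sum_{i\ne j}\alpha_i\phi_i,\qquad\sum_{i\ne j}\alpha_i=1,\qquad|\alpha_i|\le1 .
\]
Residuals are affine in the parameter, so, for every $p$,
\begin{equation}\label{eq:affine}
y_p-h_p^\intercal\phi_j=\sum_{i\ne j}\alpha_i\left(y_p-h_p^\intercal\phi_i\right).
\end{equation}
Let $F=E_j\cap\bigcup_{i\ne j}E_i$. By~\eqref{eq:overlap}, $|F|\le(M+1)(2k-d)$. We claim that
\begin{equation}\label{eq:small}
|y_p-h_p^\intercal\phi_j|\le(M+1)\overline Q\quad\text{for all }p\in\cT\setminus F .
\end{equation}
If $p\notin E_j$, this follows from the definition of $E_j$. If $p\in E_j\setminus F$, then $p$ lies in no other $E_i$, and it follows from~\eqref{eq:affine}.

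Now choose $i\ne j$ so that one of $i$ and $j$ equals $M+2$. By~\eqref{eq:small}, we have $|h_p^\intercal(\phi_i-\phi_j)|\le(M+2)\overline Q$ on $\cT\setminus(F\cup E_i)$. By~\eqref{eq:gap}, $|F\cup E_i|\le d$. Thus~\eqref{eq:modulus} gives $\norm{\phi_i-\phi_j}\le c_0\overline Q$. This contradicts~\eqref{eq:keep} for $\phi_{M+2}$.
\end{IEEEproof}

\begin{lemma}\label{lem:nominee}
Suppose that $|\cA\cap\cT|\le k$ and $\kappa_\cT<\infty$. Then the nomination step succeeds, $Q(\theta_1)\le\eta$, and some nominee is within distance $(M+4)\kappa_\cT\eta$ of $\theta^*$.
\end{lemma}

\begin{IEEEproof}
Consider minimizing $\gamma$ over the polyhedron
\[
\left\{(\theta,\gamma):|y_p-h_p^\intercal\theta|\le\gamma\text{ for all }p\in\cT\setminus\cA\right\}.
\]
It contains $(\theta^*,\eta)$. Since $k\le d$, the vectors of $\cT\setminus\cA$ span $\R^M$. So the polyhedron contains no line, $\gamma\ge0$ on it, and the minimum is attained at a vertex $(\theta^\circ,\gamma^\circ)$ with $\gamma^\circ\le\eta$. This vertex solves a nonsingular system from~\eqref{eq:vertices}, so $\theta^\circ\in\cV$. Moreover, $Q(\theta_1)\le Q(\theta^\circ)\le\eta$, and~\eqref{eq:modulus} gives $\norm{\theta^\circ-\theta^*}\le2\kappa_\cT\eta$.

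Among the values of $c$ that the root considers, let $c'$ be the largest one not exceeding $c_0$. Every comparison in~\eqref{eq:keep} has the same outcome for $c'$ as for $c_0$, so $\cL_{c'}=\cL_{c_0}$. By Lemma~\ref{lem:list}, the root therefore selects some $c\le c_0$. Either $\theta^\circ$ is kept, or it is within $c\,Q(\theta^\circ)\le(M+2)\kappa_\cT\eta$ of a kept point. The triangle inequality completes the proof.
\end{IEEEproof}

\subsection{The Run-off}
The run-off uses ordinary randomized selection. See~\cite{KLW} for faster distributed versions.

\begin{lemma}\label{lem:select}
Given at most $M+1$ announced nominees, the agents can compute all of their values $Q_{\cP,s}$ in $O(M\log(PM/\delta))$ sweeps, with failure probability at most $\delta/3$.
\end{lemma}

\begin{IEEEproof}
Fix a nominee, and rank the streams by absolute residual, breaking ties by label. Initially, all streams are active. One sweep draws a uniformly random active stream as a pivot: each agent forwards the number of active streams in its subtree and a uniformly random record among them. A second sweep counts the active streams ranked above the pivot. The root announces either that the pivot has the desired rank, or on which side of it the desired stream lies. Only that side stays active.

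If $n$ streams are active, the expected number that stay active is at most $n^{-1}\sum_{j=1}^n\max\{j-1,n-j\}\le3n/4$. After $J$ pivots, the search is therefore unfinished with probability at most $P(3/4)^J$. Take $J=\lceil\log_{4/3}(3P(M+1)/\delta)\rceil$ and sum over the nominees.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{IEEEproof}
By Lemma~\ref{lem:spanner}, the committee takes $O((k+1)M\log(2M))$ sweeps. Announcing the nominees takes $O(M^2)$. Adding the run-off and using $k=O(M^3\log(P/\delta))$ gives the count in part 1.

With probability at least $1-\delta$, the relations~\eqref{eq:sample} hold and the selections succeed. On this event, Lemma~\ref{lem:spanner} gives $\kappa_\cT\le2M\kappa$. By Lemma~\ref{lem:nominee}, some nominee $\phi$ satisfies $\norm{\phi-\theta^*}\le2M(M+4)\kappa\eta$. Since $\norm{h_p}=1$, its residual on every unattacked stream is at most $\norm{\phi-\theta^*}+\eta$. Therefore
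\[
Q_{\cP,s}(\widehat\theta)\le Q_{\cP,s}(\phi)\le2M(M+4)\kappa\eta+\eta .
\]
Using~\eqref{eq:certificate} and $\kappa\ge1$, we obtain
\[
\norm{\widehat\theta-\theta^*}\le(2M^2+8M+2)\kappa^2\eta\le12M^2\kappa^2\eta .
\]

For parts 2 and 3, we have $Q(\theta_1)\le\eta$ and $|\cA\cap\cT|\le k$. Hence $|h_p^\intercal(\theta_1-\theta^*)|\le2\eta$ on all but at most $2k$ streams of $\cT$. By~\eqref{eq:modulus} and Lemma~\ref{lem:spanner},
\[
\norm{\theta_1-\theta^*}\le2\kappa_{2k}(\cT)\eta\le4M\kappa_{2k}(\cS)\eta .
\]
In part 2, $\kappa_{2k}(\cS)\le\kappa'$. In part 3, $\cS=\cP$ and $k=s$, which gives both the error bound and the number of sweeps.
\end{IEEEproof}

The proof also covers vector-valued streams with at most $M$ rows of norm at most one, such as the scaled observability matrices of the sensors of a linear system. Read $|\cdot|$ as the maximum norm, form spanners from rows, move the streams that own those rows to the committee, and replace $P$ by $MP$ in~\eqref{eq:mu} and in the communication bounds.

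\subsection{Proof of Theorem~\ref{thm:consistency}}
\begin{IEEEproof}
In this proof, constants may depend on the model and the network. The snapshot of epoch $i$ is fixed before the coins of that epoch are tossed. By Theorem~\ref{thm:main}, the bound~\eqref{eq:main} fails in epoch $i$ with probability at most $(i+1)^{-2}$, where $\eta=\eta_i$ is the largest magnitude of a frozen noise average. By the Borel--Cantelli lemma, a.s. it holds in all but finitely many epochs.

Let $\pi_0>0$ be the smallest activation probability of a tree link. A given link is inactive throughout the $\lceil2\pi_0^{-1}\ln t\rceil$ steps after time $t$ with probability at most $t^{-2}$. So, a.s., for all large $t$, every tree link is active at some time in this window. A sweep is then completed within $2N$ consecutive windows.

Let $t_i\ge i-1$ be the time at which all agents have finished epoch $i-1$. Epoch $i$ has $O(\log i)$ sweeps, so $t_{i+1}-t_i=O(\log^2t_i)$ and $t_{i+2}/t_i\to1$ a.s. For $t_{i+1}\le t<t_{i+2}$, the estimate $x_n(t)$ is the output of epoch $i$ or $i+1$. It therefore uses averages frozen at times in $[t_i,t]$. Applying the law of the iterated logarithm (Lemma~\ref{lem:standard}) to each of the finitely many streams gives
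\[
\max\{\eta_i,\eta_{i+1}\}\le(\sigma+o(1))\sqrt{2\ln\ln t/t}\quad\text{a.s.}
\]
Substituting into~\eqref{eq:main} proves the theorem.
\end{IEEEproof}

\section{Communication Analysis: Proofs of Theorems~\ref{thm:lower} and~\ref{thm:oneway}}\label{sec:lower}
We build a snapshot with two distant groups of explanations. One group contains a parameter that needs $s$ attacks, and deciding which group it is amounts to a set intersection problem. The difficulty is to keep the condition number of order $K$ while the groups are at distance $K^2\eta$.

\subsection{The Hard Models}
Call the agents Alice and Bob. Set
\begin{align*}
m&=\left\lfloor\tfrac{M-2}{2}\right\rfloor, & \ell&=\min\left\{2^{m-2},\left\lfloor\tfrac{s+2}{2m+2}\right\rfloor\right\},\\
f&=2\ell(m+1)-2, & K&=\bar\kappa/(2M),\qquad\Lambda=K^2\eta .
\end{align*}
Then $m\ge2$, $\ell\ge1$, $f\le s$, and $K\ge\sqrt M$. Write the parameter as $\theta=(\lambda,x,x',z)$, where $\lambda\in\R$, $x,x'\in\R^m$, and $z$ holds the remaining one or two coordinates.

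Fix $U\subset\{-1,1\}^m$ with $|U|=4\ell-1$. Alice has $X,X'\subset U$ and Bob has $Y,Y'\subset U$, all of size $\ell$. The input is \emph{valid} if one of $X\cap Y$ and $X'\cap Y'$ is a singleton and the other is empty.

We specify each stream by an equation $g^\intercal\theta=b$. Its record has $h_p=g/\norm{g}$ and $y_p=b/\norm{g}$. The streams are as follows.
\begin{enumerate}
\item \emph{First block.} For each $i\le m$, there are $2\ell$ copies of each of
\[
x_i-\lambda/K=0,\qquad x_i+\lambda/K=0 .
\]
For each $v\in X$, and again for each $v\in Y$, there is one copy of
\begin{equation}\label{eq:tangent}
\left(v^\intercal x-m\lambda/K\right)/\sqrt m=0 .
\end{equation}
\item \emph{Second block.} This is the first block with $(x,\lambda,X,Y)$ replaced by $(x',\Lambda-\lambda,X',Y')$.
\item \emph{Padding.} There are $s-f$ copies of each of $\lambda=0$ and $\lambda=\Lambda$.
\item \emph{Anchors.} For all $i$ and $j$, there are $2s+1$ copies of each of
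\[
z_j=0,\qquad z_1+x_i/K=0,\qquad z_1+x_i'/K=0 .
\]
\end{enumerate}
Bob holds the streams indexed by $Y$ and $Y'$, and Alice holds the rest. Each agent can write down its own records without communication. The number of streams is $P=O(Ms)$, and every coefficient vector satisfies $1\le\norm{g}\le\sqrt2$.

\begin{lemma}\label{lem:explain}
For a valid input, these records form a snapshot with noise bound $\eta$ and $s$ attacked streams. Its parameter has $\lambda=\Lambda$ if $X\cap Y\neq\emptyset$, and $\lambda=0$ otherwise.
\end{lemma}

\begin{IEEEproof}
Suppose that $X\cap Y=\{u\}$, and take $\theta^*=(\Lambda,K\eta u,0,0)$. In the first block, it violates $2\ell m$ of the coordinate equations and the $2\ell-2$ equations~\eqref{eq:tangent} with $v\ne u$, for a total of $f$. It satisfies the second block exactly, and it violates $s-f$ padding equations. Declare these $s$ streams attacked. On the anchors, its residuals are at most $\eta$ in magnitude, and we treat them as noise. If $X'\cap Y'=\{u\}$, the same argument applies to $\theta^*=(0,0,K\eta u,0)$.
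\end{IEEEproof}

\begin{lemma}\label{lem:condition}
For a valid input, $\kappa\le\bar\kappa$.
\end{lemma}

\begin{IEEEproof}
Let $\xi=(\lambda,x,x',z)$, and call a stream \emph{large} if $|g^\intercal\xi|>1$. Suppose that at most $2s$ streams are large. No anchor can be large, because each has $2s+1$ copies. Therefore
\begin{equation}\label{eq:box}
\lVert z\rVert_\infty\le1,\qquad\lVert x\rVert_\infty\le2K,\qquad\lVert x'\rVert_\infty\le2K .
\end{equation}

We claim that $|\lambda|\le mK$. Otherwise, after replacing $\xi$ by $-\xi$ if necessary, we have $a:=\lambda/K>m$. All $2(s-f)$ padding streams are then large.

Consider the first block. For each $i$, at least one of $|x_i-a|$ and $|x_i+a|$ exceeds $1$. If both do for some $i$, then the block has at least $2\ell(m+1)=f+2$ large streams. If not, then $\lVert x-au\rVert_\infty\le1$ for some $u\in\{-1,1\}^m$. For every sign vector $v\ne u$, we have $v^\intercal u\le m-2$, so
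\[
v^\intercal x-ma\le m-2a<-m .
\]
Thus the stream~\eqref{eq:tangent} is large whenever $v\ne u$, and the block has at least
\[
f+2-\mathbf 1\{u\in X\}-\mathbf 1\{u\in Y\}
\]
large streams. In either case, the first block has at least $f$ large streams, and at least $f+1$ if $X\cap Y=\emptyset$.

Up to sign, the linear parts of the second block have the same form, with $-x'$ in place of $x$. The same count therefore holds with $X'$ and $Y'$. One of the two pairs is disjoint, so at least $2f+1+2(s-f)=2s+1$ streams are large. This contradiction proves the claim.

Combining the claim with~\eqref{eq:box} gives
\[
\norm{\xi}^2\le m^2K^2+8mK^2+2\le(m+4)^2K^2\le M^2K^2 .
\]
Finally, $|h_p^\intercal\xi|\le1$ implies $|g^\intercal\xi|\le\sqrt2$. Hence $\kappa\le\sqrt2MK\le\bar\kappa$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{IEEEproof}
Suppose that a protocol of cost $B$ meets the guarantee in part 1. We say that it \emph{selects} the first pair if its estimate of $\lambda$ exceeds $\Lambda/2$, and the second pair otherwise. Note that $\Lambda/2=\bar\kappa^2\eta/(8M^2)$. By Lemmas~\ref{lem:explain} and~\ref{lem:condition}, on a valid input it selects the intersecting pair with probability at least $2/3$. On other inputs, we stop it after $B$ bits and let it select the first pair if it has no output.

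We use this protocol to solve the disjointness problem of Lemma~\ref{lem:disj} on the universe $U$. With shared coins, the agents apply a uniformly random permutation of $U$ to their two input sets. They place the resulting pair in the first or second position, each with probability $1/2$. They fill the other position with an independent, uniformly random pair of disjoint sets of size $\ell$, and they run the protocol.

If the original sets intersect, the input is valid, and their position is selected with probability at least $2/3$. If they are disjoint, the two pairs are independent and uniform among disjoint pairs, whichever position was chosen. Their position is then selected with probability exactly $1/2$. A constant number of independent repetitions distinguishes these cases with probability at least $2/3$. Lemma~\ref{lem:disj} gives $B=\Omega(\ell)$, which is~\eqref{eq:lower}.

For part 2, use the same models with $\eta=\sigma/(10\sqrt{Pt})$. The agents generate $t$ samples per stream by adding independent $\mathcal N(0,\sigma^2)$ noise to the constructed values $y_p$. For a valid input, Lemma~\ref{lem:explain} gives $y_p=h_p^\intercal\theta^*+w_p+a_p$ with $|w_p|\le\eta$. Compare the generated samples with those of~\eqref{eq:stream} under the constant attack $a_p(t)=a_p$. The two Gaussian laws have equal covariance, and their means differ by at most $\eta\sqrt{Pt}=\sigma/10$ in norm. By Pinsker's inequality, their total variation distance is at most $1/20$. The intersecting pair is thus selected with probability at least $2/3-1/20>3/5$, and the same reduction applies.
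\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:oneway}}
\begin{IEEEproof}
Now let $m=\lfloor(M-1)/2\rfloor$ and $\ell=\min\{s+1,2^{m-1}\}$. Write $\theta=(\lambda,x,x')$. If one coordinate is left over, Bob holds $2s+1$ streams that set it to zero, and we ignore it. Choose distinct vectors $v_{i,0},v_{i,1}\in\{-1,1\}^m$ for $i=1,\dots,\ell$.

Given bits $b_1,\dots,b_\ell$, Alice holds the streams
\[
v_{i,b_i}^\intercal x=m\lambda,\qquad v_{i,1-b_i}^\intercal x'=m(1-\lambda),\qquad i\le\ell,
\]
and $s+1-\ell$ copies of each of $\lambda=0$ and $\lambda=1$. Given an index $j$, Bob sets $u=v_{j,1}$ and holds $2s+1$ copies of each scalar equation in
\[
x=\lambda u,\qquad x'=(1-\lambda)u .
\]

After any $2s$ deletions, each of Bob's equations remains. The common kernel of their linear parts is spanned by $(1,u,-u)$. Among Alice's streams, only the one built from $u$ vanishes on this vector. The other $2\ell-1+2(s+1-\ell)=2s+1$ do not, so the model is $2s$-sparse observable.

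If $b_j=1$, then $\theta^*=(1,u,0)$ violates exactly $(\ell-1)+(s+1-\ell)=s$ equations. If $b_j=0$, the same holds for $\theta^*=(0,0,u)$. In both cases, the first coordinate of $\theta^*$ is $b_j$. Lemma~\ref{lem:index} shows that Alice must send $\Omega(\ell)$ bits.
\end{IEEEproof}

\section{An Analytical Example}\label{sec:example}
Let $M=2$ and $h_p=(\cos(\pi p/P),\sin(\pi p/P))^\intercal$, so that the streams measure a planar position along equally spaced directions. Every line through the origin is within angle $(2s+1)\pi/(2P)$ of at least $2s+1$ of these directions. For $2s+2\le P$, it follows that
\[
\kappa\le1\Big/\cos\frac{(2s+1)\pi}{2P}.
\]
For $s=0.45P$ and large $P$, this gives $\kappa<6.4$. By Theorem~\ref{thm:main}, \textbf{CORE} tolerates attacks on $45\%$ of the streams with error $O(\eta)$, using $O(\log(P/\delta))$ sweeps.

The sufficient condition of~\cite[Theorem 1]{CKM} is
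\[
\lambda_{\min}\Big(\sum_{p\notin\cA}h_ph_p^\intercal\Big)>\max_{\norm{x}=1}\sum_{p\in\cA}|h_p^\intercal x| .
\]
Let $\cA$ consist of $P/3$ consecutive directions. After division by $P$, the left side tends to $1/3-\sqrt3/(4\pi)<0.2$ and the right side tends to $1/\pi>0.31$. That condition therefore fails already at one third. The constants in~\eqref{eq:mu} are large, however, so \textbf{CORE} saves communication only when there are very many streams.

\section{Conclusion}\label{sec:conclusion}
Cooperating agents that know only their own measurement models can tolerate as many measurement attacks as a centralized estimator. \textbf{CORE} achieves this with a number of messages per link that is polynomial in the dimension, logarithmic in the number of streams, and independent of the number of attacks. In exchange, its worst-case error under bounded noise scales with the square of the condition number. Up to factors polynomial in $M$, no protocol avoids this with fewer than order $\min\{s/M,2^{M/2}\}$ bits. We have not determined the best powers of $M$ in these bounds. It also remains open whether the squaring persists when every agent knows all of the measurement vectors.

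\appendix
We use the following published results.

\begin{lemma}[\cite{MU,HW}]\label{lem:standard}
\begin{enumerate}
\item Let $Z$ be a sum of independent Bernoulli variables, and let $0<\varepsilon<1$. If $\mathbb EZ\le\mu$, then $\mathbb P(Z>(1+\varepsilon)\mu)\le e^{-\varepsilon^2\mu/3}$. Also, $\mathbb P(Z\le(1-\varepsilon)\mathbb EZ)\le e^{-\varepsilon^2\mathbb EZ/2}$.
\item Halfspaces cut at most $(n+1)^{M+1}$ distinct subsets from $n$ points in $\R^M$.
\item The running average $\overline w(t)$ of i.i.d. variables with mean zero and variance $\sigma^2$ satisfies $\limsup_{t\to\infty}\sqrt{t/(2\ln\ln t)}\,|\overline w(t)|=\sigma$ a.s.
\end{enumerate}
\end{lemma}

\begin{lemma}[Disjointness~\cite{Razborov}]\label{lem:disj}
Two agents each hold a subset of size $\ell$ of a universe of size $4\ell-1$, and the subsets share at most one element. Deciding whether they intersect, with shared coins and success probability at least $2/3$ on every such input, requires $\Omega(\ell)$ bits.
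\end{lemma}

\begin{lemma}[Indexing~\cite{KNR}]\label{lem:index}
One agent holds $b\in\{0,1\}^\ell$ and sends a single message to another, who holds an index $j$. If, with shared coins, the second agent outputs $b_j$ with probability at least $2/3$ on every input, then the message has $\Omega(\ell)$ bits in the worst case.
\end{lemma}

\begin{thebibliography}{99}
\bibitem{Fawzi} H. Fawzi, P. Tabuada, and S. Diggavi, ``Secure estimation and control for cyber-physical systems under adversarial attacks,'' \emph{IEEE Trans. Autom. Control}, 2014.
\bibitem{Shoukry} Y. Shoukry and P. Tabuada, ``Event-triggered state observers for sparse sensor noise/attacks,'' \emph{IEEE Trans. Autom. Control}, 2016.
\bibitem{CKM} Y. Chen, S. Kar, and J. M. F. Moura, ``Resilient distributed parameter estimation with heterogeneous data,'' \emph{IEEE Trans. Signal Process.}, 2019, arXiv:1812.08902.
\bibitem{Field} Y. Chen, S. Kar, and J. M. F. Moura, ``Resilient distributed field estimation,'' arXiv:1904.08787, 2019.
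\bibitem{He} X. He, X. Ren, H. Sandberg, and K. H. Johansson, ``How to secure distributed filters under sensor attacks,'' arXiv:2004.05409, 2020.
\bibitem{Roy} N. Roy, V. Halder, G. Thoppe, A. Reiffers-Masson, M. Dhanakshirur, Naman, and A. Azor, ``Tight convergence rates for online distributed linear estimation with adversarial measurements,'' arXiv:2604.06282, 2026.
\bibitem{Lee} J. G. Lee, J. Kim, and H. Shim, ``Fully distributed resilient state estimation based on distributed median solver,'' \emph{IEEE Trans. Autom. Control}, 2020.
\bibitem{An} L. An and G.-H. Yang, ``Distributed secure state estimation for cyber-physical systems under sensor attacks,'' \emph{Automatica}, 2019.
\bibitem{MaoTabuada} Y. Mao and P. Tabuada, ``Decentralized secure state-tracking in multiagent systems,'' \emph{IEEE Trans. Autom. Control}, 2023.
\bibitem{MaoNP} Y. Mao, A. Mitra, S. Sundaram, and P. Tabuada, ``On the computational complexity of the secure state-reconstruction problem,'' \emph{Automatica}, 2022.
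\bibitem{Mitra} A. Mitra and S. Sundaram, ``Byzantine-resilient distributed observers for LTI systems,'' \emph{Automatica}, 2019.
\bibitem{Su} L. Su and S. Shahrampour, ``Finite-time guarantees for Byzantine-resilient distributed state estimation with noisy measurements,'' arXiv:1810.10086, 2018.
\bibitem{VWW} S. S. Vempala, R. Wang, and D. P. Woodruff, ``The communication complexity of optimization,'' in \emph{Proc. SODA}, 2020.
\bibitem{KLMY} D. Kane, R. Livni, S. Moran, and A. Yehudayoff, ``On communication complexity of classification problems,'' in \emph{Proc. COLT}, 2019.
\bibitem{FMM} Y. Filmus, I. Mehalel, and S. Moran, ``A resilient distributed boosting algorithm,'' in \emph{Proc. ICML}, 2022.
\bibitem{KPS} S. Khanna, A. Putterman, and M. Sudan, ``Code sparsification and its applications,'' in \emph{Proc. SODA}, 2024.
\bibitem{BG} J. Brakensiek and V. Guruswami, ``Redundancy is all you need,'' in \emph{Proc. STOC}, 2025.
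\bibitem{RSW} A. Rubinstein, T. Schramm, and S. M. Weinberg, ``Computing exact minimum cuts without knowing the graph,'' in \emph{Proc. ITCS}, 2018.
\bibitem{Zelke} M. Zelke, ``Intractability of min- and max-cut in streaming graphs,'' \emph{Inf. Process. Lett.}, 2011.
\bibitem{AK} B. Awerbuch and R. Kleinberg, ``Online linear optimization and adaptive routing,'' \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem{NI} H. Nagamochi and T. Ibaraki, ``A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph,'' \emph{Algorithmica}, 1992.
\bibitem{AHY} P. K. Agarwal, S. Har-Peled, and H. Yu, ``Robust shape fitting via peeling and grating coresets,'' \emph{Discrete Comput. Geom.}, 2008.
\bibitem{Rousseeuw} P. J. Rousseeuw, ``Least median of squares regression,'' \emph{J. Amer. Statist. Assoc.}, 1984.
\bibitem{Stromberg} A. J. Stromberg, ``Computing the exact least median of squares estimate and stability diagnostics in multiple linear regression,'' \emph{SIAM J. Sci. Comput.}, 1993.
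\bibitem{Plesnik} J. Plesn\'{\i}k, ``A heuristic for the $p$-center problem in graphs,'' \emph{Discrete Appl. Math.}, 1987.
\bibitem{KLW} F. Kuhn, T. Locher, and R. Wattenhofer, ``Tight bounds for distributed selection,'' in \emph{Proc. SPAA}, 2007.
\bibitem{MU} M. Mitzenmacher and E. Upfal, \emph{Probability and Computing}, 2nd ed. Cambridge Univ. Press, 2017.
\bibitem{HW} P. Hartman and A. Wintner, ``On the law of the iterated logarithm,'' \emph{Amer. J. Math.}, 1941.
\bibitem{Razborov} A. A. Razborov, ``On the distributional complexity of disjointness,'' \emph{Theoret. Comput. Sci.}, 1992.
\bibitem{KNR} I. Kremer, N. Nisan, and D. Ron, ``On randomized one-round communication complexity,'' \emph{Comput. Complexity}, 1999.
\end{thebibliography}

\end{document}
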